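# Exact Relation Covering for Knowledge Extraction in One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can store a fact during pre-training and still fail to produce it after fine-tuning on questions. Xu and Chen modelled this with a one-layer transformer that sees each frequent fact through $K$ of $R$ relation templates. With $M$ fine-tuning examples, their bound on the extraction error is $R\exp(-MK^2/2R^2)$, and for rank-one fine-tuning at MLP width $m$ they require $M=\Omega(mR^2)$.

We keep their architecture, data and initialization, and change the step sizes. We prove the bound $K\exp(-MK/2R)$ for both full and rank-one fine-tuning once $M=\Omega(R)$. For $K\ge5$ we obtain an **exact characterization**: a held-out frequent fact is extracted if and only if each of its templates belongs to some fine-tuning fact. Frequent facts therefore reach error $\epsilon_0$ with about $(R/K)\log(K/\epsilon_0)$ examples, while facts seen through one template need $\Omega(R)$. The embedding dimension required falls from cubic to nearly linear in the number of facts. A counterexample shows that some change to the earlier schedule is necessary.

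## 1 Introduction

Large language models learn most of their facts from declarative text during pre-training (PT). Fine-tuning (FT) on a few questions is then expected to make the other facts available as answers. Controlled experiments show that this transfer depends on how many phrasings of each fact were seen [2].

Xu and Chen [1] proposed a mechanism for this effect. After a subject, a pre-trained model prefers a relation phrase to the answer. FT teaches the question format to suppress relation phrases, but only those attached to the FT facts. Their theorem gives failure for $M\lesssim R/K$, while its error bound is informative only for $M\gtrsim(R/K)^2\log R$. They also suspect that their low-rank requirement is loose. Two questions remain:

1. *Exactly which stored facts does a given fine-tuning set unlock?*
2. *Does rank-one fine-tuning need more examples than full fine-tuning?*

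We answer both by following gradient descent from random initialization through PT and FT. Our contributions are the following.

- **An exact covering law.** For $K\ge5$, covering each template of a frequent fact once is necessary and sufficient. This holds for all datasets simultaneously and gives the error on random data in closed form.
- **No penalty for rank one.** A rank-one step acts like a full step in which the examples are reweighted by bounded positive factors. Every guarantee is the same for the two algorithms.
- **A separate threshold for rare facts.** For $K\ge5$, a fact seen through one template needs that template to be covered $\Omega(K)$ times.
- **Stronger acquisition in smaller dimension.** The last PT iterate is within $\varepsilon$ of the optimal loss, in dimension nearly linear in the number $N$ of facts.

| | Theorem 1 of [1] | This paper |
|---|---|---|
| Dimension (constant $K$) | $\tilde O(N(N+R)^2)$ | $\tilde O(N+R)$ |
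| PT loss (optimum $H$) | $0.001+(1+\kappa)H$, some iterate | $H+\varepsilon$, last iterate |
| Error bound | $R\,e^{-MK^2/2R^2}$ | $K\,e^{-MK/2R}$ |
| Rank-one requirement | $M\gtrsim mR^2$ | $M\gtrsim R$ |
| Examples for error $\epsilon_0$, frequent facts, $K\ge5$ | bound needs $2(R/K)^2\log(R/\epsilon_0)$ | about $(R/K)\log(K/\epsilon_0)$, sharp |
| Failure range, rare facts, $K\ge5$ | $M\lesssim R/K$ | $M\lesssim R$ |

Our results are for our own three-stage schedule. They cannot extend to every schedule allowed in [1], because one of those extracts nothing (Proposition 1).

### 1.1 Related Work

The closest work is [1]. The model, the three-stage schedule, the filtering of context in two steps, and the idea that FT suppresses covered relations all come from that paper. We prove every estimate we need and use none of its lemmas.

Other theory treats different models or tasks. Ghosal et al. [3] study FT gradients of an attention-only model. Nichani et al. [4] and Vural et al. [5] study the storage and learning of associations. Vasudeva et al. [6] and Huang et al. [7] analyze FT for in-context recall, starting from a constructed memory. We know of no later improvement of the extraction bound in [1].

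Three ideas have precedents elsewhere. Bietti et al. [8] show that a single gradient step can write an associative memory. Thrampoulidis [9] shows how next-token training of linear models reaches the entropy by balancing the valid continuations. Zhang et al. [10] relate low-rank adaptation to the singular subspace of the first gradient.

### 1.2 Notation

Put $L=\log(d/\delta)$, where $d$ is the embedding dimension and $\delta$ the failure probability. Our assumptions contain one large constant $C$. Constants in $O,\Omega,\Theta$ depend only on the fixed scale constants of Sections 2–4, and not on $C$ or $K$. We write $o(1)$ for a quantity bounded in absolute value by a function of $C$ that tends to zero as $C\to\infty$, uniformly in all indices, times and problem sizes. The expression $a=b\pm c$ means $|a-b|\le c$. A *logit* is an output before the softmax.

## 2 Simplified One-Layer Transformer Architecture

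Sections 2–4 recall the setting of [1].

**Self-Attention.** An input $\mathbf X$ has token embeddings in $\mathbb R^d$ as columns, the last being $\mathbf X[-1]$. With a trainable matrix $\mathbf Z$, the attention weights and the MLP input are
$$\boldsymbol\alpha=\operatorname{softmax}\big(\mathbf X^\top\mathbf Z\mathbf X[-1]/\sqrt d\big),\qquad \mathbf x=\mathbf X\boldsymbol\alpha+\mathbf X[-1].$$

**Multi-Layer Perceptron.** Each output class $c\in[d]$ has $m$ trainable neurons, which are rows of a matrix $\mathbf W$. With a constant $\lambda>0$, the logits and probabilities are
$$f_c(\mathbf x)=\frac\lambda m\sum_{l=1}^m\sigma(\langle\mathbf w_{c,l},\mathbf x\rangle),\qquad \boldsymbol\pi=\operatorname{softmax}(f(\mathbf x)).$$
Here $\sigma$ is the ReLU, with $\sigma'(0)=1$. We identify each token with its output class.

## 3 Data

The tokens are a context $\mathbf o$, an ending $\mathbf e$, a question format $\mathbf p$, subjects $\mathbf s_j$ and answers $\mathbf a_j$ for $j\in[N]$, and relation templates $\mathbf r_i$ for $i\in[R]$. They are mutually orthogonal. The context has norm $\Theta(\sqrt d)$. All others have norm one and are called *unit tokens*.

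**Pre-Training Data.** Fact $j$ has a template set $\mathcal B_j\subseteq[R]$ of size $K_j$, with $K_j=K$ for frequent facts and $K_j=1$ for rare facts. Each pair $(j,i)$ with $i\in\mathcal B_j$ contributes three samples:
$$[\mathbf o]\to\mathbf e,\qquad[\mathbf o\ \mathbf s_j]\to\mathbf r_i,\qquad[\mathbf o\ \mathbf s_j\ \mathbf r_i]\to\mathbf a_j.$$
There are $n=3\sum_jK_j$ samples, and their conditional entropy is $H=\frac1n\sum_jK_j\log K_j$.

**Fine-Tuning Data.** A set $\mathcal J$ of $M\ge1$ frequent facts gives the samples $[\mathbf s_k\ \mathbf p]\to\mathbf a_k$, $k\in\mathcal J$. (In [1], $M=\beta N_f$.) The coverage of template $i$ and of fact $j$ are
$$n_i=|\mathcal J_i|,\quad\text{where }\mathcal J_i=\{k\in\mathcal J:i\in\mathcal B_k\},\qquad\text{and}\qquad\nu_j=\min_{i\in\mathcal B_j}n_i.$$

**Random Data.** In the random model, the sets $\mathcal B_j$ and $\mathcal J$ are independent and uniform among sets of the prescribed sizes.

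## 4 Problem Setting

**Training Algorithms.** PT and full FT run gradient descent on $(\mathbf W,\mathbf Z)$ with the average cross-entropy loss. Rank-one FT replaces each of the two gradient matrices by a best rank-one approximation. We describe a learning rate $\eta$ by its normalized step, which is $\gamma=\eta\lambda^2/(mn)$ in PT and $\gamma_f=\eta_f\lambda^2/(mM)$ in FT.

**Initialization.** The entries of $\mathbf W$ and $\mathbf Z$ are independent $\mathcal N(0,\sigma_0^2)$, with $\sigma_0=\Theta(d^{-1/2})$.

**Extraction.** Fact $j$ is *extracted* if, after FT, $\mathbf a_j$ has the strictly largest logit on $[\mathbf s_j\ \mathbf p]$. For a fixed initialization and random data, let $\mathcal L_e^{\rm freq}$ and $\mathcal L_e^{\rm rare}$ be the probabilities that a held-out fact of each type is not extracted. The extraction loss $\mathcal L_e$ is the average of these probabilities over the held-out facts.

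## 5 Conditions for Post Fine-Tuning Generalization

**Condition 1.** Let $C$ be a sufficiently large constant, $\delta\in(0,1)$ and $1/d\le\varepsilon\le1/(25K^2)$. There are numbers $\Gamma$ and $h$ such that:

1. $m\ge CL$, $\ \Gamma\ge CKL$ and $mn\ge CK^2\Gamma$.
2. $d\ge Cmn\Gamma^2$.
3. PT takes two steps of size $\gamma_1=\sqrt{\Gamma/(mnd)}$, one step of size $\gamma_2=\Gamma$, and $T_3\le d^3$ steps of size $\gamma_3\le1/(8K)$, where $\gamma_3T_3\ge30K(K\Gamma+1/\varepsilon)$.
4. FT takes $T_f$ steps of size $\gamma_f=\Gamma/h$, where $1\le T_f\le h/30$.

For constant $K$ and $N$ larger than a constant, we may take $m,\Gamma=O(L)$. Then dimension $O(NL^3+R)$ and $O(L+1/\varepsilon)$ PT steps suffice, where these bounds also absorb $C$.

**Theorem 1.** *Under Condition 1, with probability at least $1-\delta$ over the initialization, the following hold for all choices of $(\mathcal B_j)$ and $\mathcal J$, and for both full and rank-one FT.*

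1. *The last PT iterate has loss at most $H+\varepsilon$.*
2. *A held-out fact $j$ is extracted if $\nu_j\ge8Kh$. It is not extracted if $\nu_j=0$.*
3. *Suppose $K\ge5$ and $\gamma_f\ge100KL$ (the latter holds for $h=30$). Then a held-out frequent fact $j$ is extracted if and only if*
$$\mathcal B_j\subseteq\bigcup_{k\in\mathcal J}\mathcal B_k.$$
*A rare fact $j$ is not extracted if $\nu_j\le Kh/20$.*

**Corollary 1.** *Fix an initialization as in Theorem 1, draw random data, and put $\mu=(1-K/R)^M$. For both algorithms:*

1. *If $M\ge48hR$, then $\mathcal L_e\le K\exp(-MK/2R)$.*
2. *For every $M$, $\ \mathcal L_e^{\rm freq}\ge K\mu/(1+K\mu)$ and $\mathcal L_e^{\rm rare}\ge\mu$.*
3. *Under the hypotheses of Statement 3, for every $M$,*
$$\mathcal L_e^{\rm freq}=\sum_{t=1}^K(-1)^{t+1}\binom Kt\left[\binom{R-t}{K}\Big/\binom RK\right]^M\le K\mu,\qquad \mathcal L_e^{\rm rare}\ge1-\frac{20M}{hR}.$$

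The choice $h=M/(48R)$ gives $\eta_f=48mR\Gamma/\lambda^2$, the order of FT learning rate used in [1]. It allows up to $M/(1440R)$ steps, without the factor $d^{-0.01}$ required there.

**Relation covering.** Under Statement 3, for $K<R$ and $\epsilon_0\le1/2$, the least $M$ with $\mathcal L_e^{\rm freq}\le\epsilon_0$ is, up to rounding,
$$\frac{\log(K/\epsilon_0)+O(1)}{-\log(1-K/R)}.$$
This is about $(R/K)\log(K/\epsilon_0)$ when $K\ll R$. At that sample size a rare fact is extracted with probability only $O(\log(K/\epsilon_0)/K)$. If $\mathcal J$ may be chosen, a set cover with at most $R$ examples unlocks every frequent fact.

The next result explains why we change the schedule.

**Proposition 1 (Small steps can extract nothing).** *Let $K=1$, let all facts be frequent, fix $R$, and put $M=\lfloor N/2\rfloor$, $m=\lceil\log^2N\rceil$ and $d=N^{80}$. Pre-train with two steps of rate $\eta_1=\Theta(\sqrt{mn}\,d^{-1/4})$, followed by normalized steps $\gamma\le1$ whose sum lies in $[N^{0.9},N^{1.1}]$. Run either FT algorithm with $\gamma_fT_f\le1$. Then, with probability tending to one as $N\to\infty$, no held-out fact is extracted.*

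These parameters are compatible with Condition 1 of [1] and with both of its FT sample requirements. The PT length set in its proof has $\sum\gamma=\tilde\Theta(N)$, and its FT has $\gamma_fT_f=\tilde O(d^{-0.01})$. So Statement 2 of its theorem fails on this instance at that PT length.

The cause is that a subject has coefficient $2$ in the MLP input for $[\mathbf o\ \mathbf s]$, but only $1/2$ for $[\mathbf s\ \mathbf p]$. A relation logit near $\log d$ fits the PT data, yet leaves the relation with probability near $d^{-3/4}$ on a question. The argument in [1] takes this probability to be $\Theta(1/K)$. Our large step makes that true.

## 6 Mechanics of Knowledge Acquisition and Extraction

This section states the three results behind Theorem 1. The first two assume Condition 1 and the initialization event of Lemma 2.

**Pre-Training.** Stage I removes the context, Stage II writes all the facts at once, and Stage III calibrates the predictions after each subject.

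**Proposition 2 (Self-attention).** *From time $2$ to the end of PT, the context has attention weight at most $d^{-30}$ on every PT input of length at least two. On $[\mathbf o\ \mathbf s_j\ \mathbf r_i]$, the other two weights are $\frac12+o(1)$.*

For $i\in\mathcal B_j$, put $y_{ij}=f_{\mathbf r_i}(2\mathbf s_j)$ and $z_j=f_{\mathbf a_j}(2\mathbf s_j)$.

**Proposition 3 (MLP).** *At the end of PT the loss is at most $H+\varepsilon$. For all $j$ and all $i,i'\in\mathcal B_j$:*

1. *$z_j\ge(\frac12-o(1))\Gamma$ and $|y_{ij}-y_{i'j}|\le\frac14$.*
2. *$2\le y_{ij}-z_j\le(\frac32+o(1))\Gamma$.*
3. *If $K_j\ge5$, then $y_{ij}-z_j\le4L$. If $K_j=1$, then $y_{ij}-z_j=(\frac32+o(1))\Gamma$.*

Stage II gives $y_{ij}\approx2\Gamma$ and $z_j\approx K_j\Gamma/2$. For $K_j\ge5$ the answer overshoots the relations, and Stage III corrects this only until the answer is slightly behind. One FT example can then close the gap. For a rare fact the gap stays of order $\Gamma$.

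**Fine-Tuning.** Define the segments
$$\mathcal X_j=\{\theta\mathbf s_j+(2-\theta)\mathbf p:0.49\le\theta\le0.51\}.$$
Let $\mathbf q_k$ be the current MLP input of FT example $k$. Put $\mathbf v_{c,l}=\lambda\mathbf w_{c,l}$ and
$$u_k(c,l)=\big(\mathbb 1_{c=\mathbf a_k}-\pi_c(\mathbf q_k)\big)\,\sigma'(\langle\mathbf v_{c,l},\mathbf q_k\rangle).$$

**Proposition 4 (Rank-one steps are reweighted full steps).** *Suppose that $\mathbf q_k\in\mathcal X_k$ for all $k\in\mathcal J$, and that $\pi_{\mathbf a_{k'}}(\mathbf q_k)\le d^{-30}$ for distinct $k,k'\in\mathcal J$. For either algorithm and each $\mathbf x\in\bigcup_j\mathcal X_j$, there are weights $\kappa_k\in[1,3]$ such that the next step changes every neuron by*
$$\Delta\langle\mathbf v_{c,l},\mathbf x\rangle=\gamma_f\Big(\sum_{k\in\mathcal J}\kappa_ku_k(c,l)\pm d^{-10}\Big).$$

The proof in [1] bounds the truncation error additively in Frobenius norm, which costs the factor $mR$. Proposition 4 is multiplicative, so it preserves the effect of a single example on a single neuron.

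## 7 Conclusions

In this model, relation covering exactly describes the extraction of facts seen through at least five templates, and rank-one FT obeys the same law as full FT. For rare facts, and for $K\le4$, we locate the coverage threshold only up to constant factors (for constant $h$ in the latter case). Our lower bounds concern the schedules in Condition 1 and are not information-theoretic. Non-orthogonal embeddings and deeper models remain open.

## A Preliminaries

### A.1 Gradient computation

For a token $\mathbf b$, call $v_{c,l}[\mathbf b]=\langle\mathbf v_{c,l},\mathbf b\rangle$ a *coordinate*. For a unit token $\mathbf b'$, call $\zeta(\mathbf b,\mathbf b')=\mathbf b^\top\mathbf Z\mathbf b'/\sqrt d$ a *score*. Both are called *unit* when $\mathbf b\ne\mathbf o$.

On a sample with label $c_*$, the *residual* is $1-\pi_{c_*}$ and the *gate* of a neuron is $\sigma'_{c,l}=\sigma'(\langle\mathbf v_{c,l},\mathbf x\rangle)$. The negative gradient of the loss with respect to $\mathbf x$ is
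$$\mathbf g=\sum_c(\mathbb 1_{c=c_*}-\pi_c)\frac1m\sum_l\sigma'_{c,l}\mathbf v_{c,l}.$$
Writing $g[\mathbf b]=\langle\mathbf g,\mathbf b\rangle$, we have $|g[\mathbf b]|\le2(1-\pi_{c_*})\max_c\frac1m\sum_l|v_{c,l}[\mathbf b]|$.

**Lemma 1.** *A gradient step of normalized size $\gamma$ gives*
$$\Delta\mathbf v_{c,l}=\gamma\sum_{\rm samples}(\mathbb 1_{c=c_*}-\pi_c)\,\sigma'_{c,l}\,\mathbf x,\tag{1}$$
$$\Delta\zeta(\mathbf b,\mathbf b')=\frac{m\gamma\|\mathbf b\|^2}{\lambda^2d}\sum_{\mathbf X\ni\mathbf b,\ \mathbf X[-1]=\mathbf b'}\alpha_{\mathbf b}\sum_{\mathbf b''\in\mathbf X}\alpha_{\mathbf b''}\big(g[\mathbf b]-g[\mathbf b'']\big).\tag{2}$$

*Proof.* Both follow from the chain rule. For (2), the derivative of $\mathbf x$ with respect to the score of $\mathbf b$ is $\alpha_{\mathbf b}(\mathbf b-\mathbf X\boldsymbol\alpha)$. That score has $\mathbf Z$-gradient $\mathbf b\mathbf b'^\top/\sqrt d$, and the tokens are orthogonal. ∎

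Equation (1) gives the **sign rule**: only a sample that has label $c$ and contains $\mathbf b$ can increase $v_{c,l}[\mathbf b]$. Also, logits are nonnegative, so $\pi_c\le e^{f_c}/d$.

### A.2 Activation patterns at initialization

Put $\tau=C^{-1/4}\lambda\sigma_0$, $\ \mathbf x_{ji}=\frac12\mathbf s_j+\frac32\mathbf r_i$, and $\mathcal S_{ij}=\{l:v^{(0)}_{\mathbf r_i,l}[\mathbf s_j]>\tau\}$.

**Lemma 2.** *If $CL\le m\le d$, then with probability at least $1-\delta$ the following hold at initialization, for all indices.*

1. *$|v_{c,l}[\mathbf b]|=O(\sqrt{L/d})\|\mathbf b\|$, $\ |\zeta(\mathbf b,\mathbf b')|=O(\sqrt L/d)\|\mathbf b\|$, and $\frac1m\sum_l|v_{c,l}[\mathbf o]|=O(1)$.*
2. *For $\mathbf x\in\{\mathbf o,\mathbf s_j,\mathbf x_{ji}\}$ and either sign, a fraction $\frac12+o(1)$ of the neurons of class $c$ satisfy $\pm\langle\mathbf v_{c,l},\mathbf x\rangle>\tau\|\mathbf x\|$.*
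3. *For $t\le3$ distinct subjects, $|\mathcal S_{ij_1}\cap\dots\cap\mathcal S_{ij_t}|=(2^{-t}+o(1))m$.*

*Proof.* Item 1 follows from Gaussian tails and Gaussian concentration. A standard Gaussian exceeds $C^{-1/4}$ with probability $\frac12-o(1)$, and coordinates along orthogonal tokens are independent. Hoeffding's inequality and a union bound over $O(d^4)$ events put every frequency in items 2 and 3 within $O(\sqrt{L/m})=o(1)$ of its mean. ∎

This event does not involve $(\mathcal B_j)$ or $\mathcal J$. The rest of the proof of Theorem 1 is deterministic.

## B Proofs for the pre-training phase

### B.1 Pre-training Stage 1

Put $\Gamma_1=mnd\gamma_1^2$ and $\Lambda=\gamma_1n\|\mathbf o\|^2/3$. Under Condition 1, $\Gamma_1=\Gamma$. We allow other values for use in Appendix D.

**Lemma 3.** *Suppose $CL\le\Gamma_1\le d/(Cmn)$, so that $\Omega(n\Gamma_1)\le\Lambda\le d$. At time $2$:*

1. *Unit scores are $O(n\Gamma_1/d)$, and $\alpha_{\mathbf o}\le e^{-\Omega(\Gamma_1)}$ on PT inputs of length at least two.*
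2. *All $\mathbf o$-coordinates are $O(\Lambda)$. On $[\mathbf o]$, class $\mathbf e$ leads every other class by at least $\Lambda/7$.*
3. *Unit coordinates are $o(1)$. Outside class $\mathbf e$, each has gained $O(K\gamma_1)$ and lost $O(\gamma_1n/d)$.*
4. *Neurons with $v^{(0)}[\mathbf o]<-\tau\|\mathbf o\|$ have not moved. Neurons with $v^{(0)}[\mathbf o]>\tau\|\mathbf o\|$ were active on every sample in the first step.*

*Proof.* Since $mn\gamma_1=\sqrt{mn\Gamma_1/d}=o(1)$, unit coordinates are $o(1)$ up to time $2$.

*First step.* Attention is uniform up to $o(1)$ and the logits are $O(1)$. Hence $\pi_c=O(1/d)$ and $g[\mathbf b]=O(1)$. By (2), the scores of $\mathbf o$ move by $O(mn\gamma_1)=o(1)$ and unit scores move by $o(1/d)$.

At times $0$ and $1$, the coefficient of $\mathbf o$ in $\mathbf x$ is therefore $2$, $\frac12+o(1)$ or $\frac13+o(1)$, according to the input length. Item 4 follows because $\sqrt{L/d}=o(\tau\|\mathbf o\|)$. In particular, at most a fraction $\frac12+o(1)$ of each class moves in Stage I.

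By (1), the neurons of class $\mathbf e$ that are active on $[\mathbf o]$ reach $v[\mathbf o]=(2+o(1))\Lambda$. Its other neurons have $v[\mathbf o]=o(\Lambda)$. Any other class labels at most $n/3$ samples, so its $\mathbf o$-coordinates gain at most $(\frac12+o(1))\Lambda$ in each of the two steps. Thus at time $1$,
$$f_{\mathbf e}(\mathbf o)=(1+o(1))\Lambda,\qquad f_c(\mathbf o)\le(\tfrac14+o(1))\Lambda\quad(c\ne\mathbf e).$$
It follows that $1-\pi_{\mathbf e}\le de^{-\Lambda/6}$ on every sample.

*Second step.* The large neurons of class $\mathbf e$ lose $(\frac12+\frac13+o(1))\Lambda$. So $f_{\mathbf e}(\mathbf o)\ge(\frac7{12}-o(1))\Lambda$, while $f_c(\mathbf o)\le(\frac12+o(1))\Lambda$ for $c\ne\mathbf e$. The MLP input for $[\mathbf o]$ is $2\mathbf o$, which gives item 2.

For $c\ne\mathbf e$, we have $\pi_c=O(1/d)$ in both steps, and at most $K$ samples with label $c$ contain a given unit token. This gives item 3.

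At time $1$, every sample of length at least two has $g[\mathbf o]\le(\frac14-1+o(1))\Lambda$, and $g[\mathbf b]=o(1)$ for unit $\mathbf b$. By (2), the score of $\mathbf o$ against the last token of such a sample falls by $\Omega(m\gamma_1\Lambda)=\Omega(\Gamma_1)$. Unit scores move by $O(mn\gamma_1\Lambda/d)=O(n\Gamma_1/d)$. This gives item 1. ∎

### B.2 Pre-training Stage 2

From here through Appendix C, assume Condition 1. A quantity of size $d^{O(1)}e^{-\Omega(\Gamma)}$ is at most $d^{-40}$, and we call it *negligible*.

For $i\in\mathcal B_j$, let $\xi_{ijl}$ be the gate of neuron $(\mathbf r_i,l)$ on $[\mathbf o\ \mathbf s_j]$ at time $2$. Let $\chi_{jil}$ be the gate of $(\mathbf a_j,l)$ on $[\mathbf o\ \mathbf s_j\ \mathbf r_i]$ at that time.

**Lemma 4.** *Both gates have average $\frac12+o(1)$ over $l$. Moreover, $\xi_{ijl}=1$ on $\mathcal S_{ij}$, and $\xi_{ijl}=0$ if $v^{(0)}_{\mathbf r_i,l}[\mathbf s_j]<-\tau$. At time $3$, for $i\in\mathcal B_j$,*
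$$\begin{aligned}v_{\mathbf r_i,l}[\mathbf s_j]&=2\Gamma\xi_{ijl}+o(1),\\ v_{\mathbf a_j,l}[\mathbf r_i]&=(\tfrac32+o(1))\Gamma\chi_{jil}+o(1),\\ v_{\mathbf a_j,l}[\mathbf s_j]&=(\tfrac12+o(1))\Gamma\textstyle\sum_{i'\in\mathcal B_j}\chi_{ji'l}+o(1).\end{aligned}$$
*All other unit coordinates and all unit scores are $o(1)$. The coordinates and scores of $\mathbf o$ change negligibly in this step.*

*Proof.* By Lemma 3, the two preactivations at time $2$ differ from $\langle\mathbf v^{(0)},2\mathbf s_j\rangle$ and $\langle\mathbf v^{(0)},\mathbf x_{ji}\rangle$ by
$$O(K\gamma_1)+O\big((n\Gamma/d)\sqrt{L/d}\big)+d^{-40}=o(\tau).$$
Here we used $K\gamma_1\le(Cd)^{-1/2}$. Lemma 2 now gives the claims about the gates.

On inputs of length at least two, all logits are $o(1)$, so $\pi_c\le2/d$. The terms $-\pi_c$ in (1) contribute $O(\Gamma n/d)=o(1)$ to a unit coordinate. The label terms give the displayed formulas.

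By (2), unit scores move by $O(mn\Gamma/d)=o(1)$. Every term in the update of a coordinate or score of $\mathbf o$ contains a factor $e^{-\Omega(\Gamma)}$, namely $\alpha_{\mathbf o}$ on a longer input or the residual on $[\mathbf o]$. ∎

In particular,
$$y_{ij}^{(3)}=(2+o(1))\Gamma,\qquad z_j^{(3)}=(1+o(1))K_j\Gamma/2.\tag{3}$$

### B.3 Pre-training Stage 3

We now prove Propositions 2 and 3. Fix $j$ and abbreviate $y_i=y_{ij}$ and $z=z_j$. For $i\in\mathcal B_j$, define a reference sequence by
$$\phi_i^{(3)}=2\Gamma,\qquad\Delta\phi_i=2\gamma_3(1-K_j\pi_{\mathbf r_i}),$$
with $\boldsymbol\pi$ evaluated on $[\mathbf o\ \mathbf s_j]$. We show by induction that the following holds at each time $t\ge3$ of PT.

> **(H)** The weight $\alpha_{\mathbf o}$ is at most $d^{-30}$ on inputs of length at least two. The residual is at most $d^{-30}$ on samples of lengths one and three. Every $\phi_i$, for every $j$, is at least $\Gamma$.

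Assume (H) at times $3,\dots,t-1$. Steps 1–3 give estimates up to time $t$, and Step 4 proves (H) at time $t$. The errors come from Lemma 4 and from at most $d^3$ terms of size $O(d^{-20})$, so they do not grow along the induction.

**Step 1: only subject coordinates move.** One step changes a unit coordinate by at most $2\gamma_3n\le d$. By (1) and (H), it changes an $\mathbf o$- or $\mathbf r_i$-coordinate by at most $d^{-20}$. So all coordinates are at most $d^5$ in absolute value.

Each nonzero term of (2) contains either $\alpha_{\mathbf o}$ or the residual of a length-three sample. Hence scores also change by at most $d^{-20}$ per step. Finally,
$$\Delta v_{c,l}[\mathbf s_j]=2\gamma_3\big(\mathbb 1_{c\in\{\mathbf r_i:i\in\mathcal B_j\}}-K_j\pi_c\big)\sigma'_{c,l}\pm d^{-25},\tag{4}$$
with probabilities and gates evaluated on $[\mathbf o\ \mathbf s_j]$. The gate is $1$ if $v_{c,l}[\mathbf s_j]\ge d^{-20}$ and $0$ if $v_{c,l}[\mathbf s_j]\le-d^{-20}$. The main term of (4) has size at most $\frac14$.

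**Step 2: individual neurons.** Consider the $\mathbf s_j$-coordinates of class $\mathbf r_i$, for $i\in\mathcal B_j$.

- Those in $\mathcal S_{ij}$ stay active and equal $\phi_i+o(1)$.
- Those initially below $-\tau$ stay inactive and below $-\tau/2$, by the sign rule.
- All are at most $\phi_i+o(1)$, since a coordinate above $1$ moves with $\phi_i$ and one below $1$ is below $2$ after a step.

Lemma 2 then gives $y_i=(1+o(1))\phi_i$.

A coordinate $v_{\mathbf a_j,l}[\mathbf s_j]$ decreases only while its gate in (4) is open, so it stays above $-1$. Its total increase is $o(1)$. For every remaining class, the sign rule gives $v_{c,l}[\mathbf s_j]\le o(1)$.

**Step 3: reduced dynamics.** Let $(\hat\pi_0,(\hat\pi_i)_{i\in\mathcal B_j})$ be the softmax of $(z,(y_i)_{i\in\mathcal B_j})$. The corresponding logits on $[\mathbf o\ \mathbf s_j]$ differ from these values by at most $2d^{-25}$. The other classes have negligible probability, because $y_i\ge\Gamma/2$. Since $\sigma$ is monotone and $1$-Lipschitz, (4) gives
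$$\Delta y_i=4\gamma_3\rho_i(1-K_j\hat\pi_i)\pm d^{-20},\qquad\Delta z=-4\gamma_3\rho_0K_j\hat\pi_0\pm d^{-20},\tag{5}$$
with time-dependent factors $\rho_0\in[0,1]$ and $\rho_i\in[\frac13,1]$. The lower bound on $\rho_i$ comes from $\mathcal S_{ij}$.

Let $\underline y=\min_iy_i$ and $\overline y=\max_iy_i$. The smallest $\hat\pi_i$ is at most $1/K_j$ and the largest is at least $(1-\hat\pi_0)/K_j$. Using $1-e^{-x}\le x$, we obtain
$$-K_j(y_i-\underline y)\le1-K_j\hat\pi_i\le\hat\pi_0+(\overline y-y_i).$$
Recall that $4\gamma_3(K_j+1)\le1$. Up to $d^{-20}$ per step, $\underline y$ therefore does not decrease, $z$ does not increase, and $\overline y$ increases by at most $4\gamma_3\hat\pi_0$. The gap $D=\overline y-z$ satisfies
$$\Delta D\le\hat\pi_0+2d^{-20}\le\min\{1,e^{-D}\}+2d^{-20}.$$
While $D\ge3L$, its increments total at most $1+o(1)$, since $T_3\le d^3$. Consequently
$$\underline y\ge(2-o(1))\Gamma,\qquad z\le z^{(3)}+o(1),\qquad D\le\max\{D^{(3)},3L\}+3.\tag{6}$$
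With (3), this gives $D\le(\frac32+o(1))\Gamma$, $\ z\ge(\frac12-o(1))\Gamma$ and $\phi_i\ge(2-o(1))\Gamma$.

**Step 4: closing the induction.** Step 1 preserves the bounds on $\alpha_{\mathbf o}$ and on the residual of $[\mathbf o]$. It also shows that the MLP input for $[\mathbf o\ \mathbf s_j\ \mathbf r_i]$ is $\theta\mathbf s_j+(2-\theta)\mathbf r_i$ with $\theta=\frac12+o(1)$, up to a negligible error. From $\sigma(x)\ge x$, Step 2 and Lemma 4,
$$f_{\mathbf a_j}\ge\theta(z/2-1)+(\tfrac98-o(1))\Gamma.$$
The competing logits are bounded as follows.

- Any other answer has logit at most $(\frac98+o(1))\Gamma$.
- A relation of fact $j$ has logit at most $\theta\overline y/2+o(1)\le\theta z/2+(\frac38+o(1))\Gamma$.
- All remaining logits are $o(1)$.

Since $\theta z/2\ge(\frac18-o(1))\Gamma$, the correct answer leads by $(\frac18-o(1))\Gamma$ and the residual is negligible. This proves (H) and Proposition 2.

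**Step 5: convergence.** Define
$$E=\log\Big(e^z+\sum_ie^{y_i}\Big)-\frac1{K_j}\sum_iy_i-\log K_j=-\frac1{K_j}\sum_i\log(K_j\hat\pi_i).$$
This is the Kullback–Leibler divergence of the uniform law on $\mathcal B_j$ from $\hat\pi$. As a function of $(z,y)$, it has Hessian at most $\mathbf I$ and is $2$-Lipschitz in the maximum norm. The main term of (5) is $-4\gamma_3K_j\operatorname{diag}(\rho)\nabla E$.

Let $\omega=\max_i|1-K_j\hat\pi_i|$. If $\omega\le\frac12$ then $E\le2\omega$, so always $\omega\ge\frac12\min\{1,E\}$. The descent inequality gives
$$\Delta E\le-\frac{2\gamma_3}{3K}\omega^2+2d^{-20}\le-\frac{\gamma_3}{6K}\min\{1,E\}^2+2d^{-20}.$$
Condition 1 implies $\gamma_3\ge d^{-3}$ and $\varepsilon\ge1/d$. So $\Delta E\le-\frac{\gamma_3}{7K}\min\{1,E\}^2$ whenever $E\ge\varepsilon/4$.

By (3), $E^{(3)}\le K\Gamma$. Hence $E\le1$ within $\lceil7K^2\Gamma/\gamma_3\rceil$ steps. After that, $1/E$ grows by at least $\gamma_3/(7K)$ per step, so $E$ reaches $\varepsilon/4$ within $\lceil28K/(\gamma_3\varepsilon)\rceil$ further steps. It then stays below $\varepsilon/2$. Summing over subjects and using (H), the final loss is at most $H+\varepsilon$.

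At the end, $E\le1/(50K^2)$. Pinsker's inequality gives $K_j\hat\pi_i\in[0.9,1.1]$ and $K_j\hat\pi_0\le0.1$. Therefore $y_i-z\ge\log9>2$ and $|y_i-y_{i'}|\le\log\frac{11}9<\frac14$.

Finally, (3) gives $D^{(3)}<0$ when $K_j\ge5$, and $D^{(3)}=(\frac32+o(1))\Gamma$ when $K_j=1$. Together with (6), this completes the proof of Proposition 3 and of Statement 1. ∎

For later use we record three consequences of Steps 2 and 3 at the end of PT:
$$v_{\mathbf r_i,l}[\mathbf s_j]\ge(2-o(1))\Gamma\ \ (i\in\mathcal B_j,\ l\in\mathcal S_{ij}),\qquad v_{c,l}[\mathbf s_j]\le O(K\Gamma)\ \ (\text{all }c,l),\tag{7}$$
and $v_{c,l}[\mathbf s_j]\le o(1)$ unless $c$ is the answer or a relation of fact $j$. PT never changes $v_{c,l}[\mathbf p]$ or $\zeta(\cdot,\mathbf p)$, so these are $o(1)$.

## C Proofs of full and low-rank fine-tuning

### C.1 Proof of Proposition 4

Regard $u_k$ as a vector in $\mathbb R^{md}$ and put $\mathbf G=\sum_k\mathbf u_k\mathbf q_k^\top$. Full FT adds $\gamma_f\mathbf G$ to $\lambda\mathbf W$. We may take $\kappa_k=\langle\mathbf q_k,\mathbf x\rangle$, which lies in $[1.49^2,\,2.53]$.

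Rank-one FT adds $\gamma_f\mathbf G\boldsymbol\psi\boldsymbol\psi^\top$, where $\boldsymbol\psi$ is a unit top right singular vector of $\mathbf G$. Choose its sign so that $\langle\boldsymbol\psi,\mathbf p\rangle\ge0$.

Obtain $\mathbf u_k'$ from $\mathbf u_k$ by zeroing the entries in the classes $\mathbf a_{k'}$, $k'\in\mathcal J\setminus\{k\}$. By hypothesis, $\sum_k\|\mathbf u_k-\mathbf u_k'\|\le d^{-25}$. In each entry, the vectors $\mathbf u'_k$ now share a sign: they are nonnegative for FT answers and nonpositive elsewhere.

Let $U=\|\sum_k\mathbf u_k'\|$. Then $\|\sum_kt_k\mathbf u'_k\|$ is at most $U$ when all $|t_k|\le1$, and at least $U$ when all $t_k\ge1$. With $\mathbf P=\mathbf I-\mathbf p\mathbf p^\top$, it follows that
$$\|\mathbf G\mathbf p\|\ge1.49U-2d^{-25},\qquad\|\mathbf G\mathbf P\|_{\rm op}\le0.51U+d^{-25}.$$

If $U\le d^{-15}$, then $\|\mathbf G\|_{\rm op}\le3d^{-15}$, and the weights for full FT work within the stated error.

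Otherwise $\|\mathbf G\mathbf P\|_{\rm op}\le0.35\|\mathbf G\|_{\rm op}$. We have $\|\mathbf G\|_{\rm op}\boldsymbol\psi=\mathbf G^\top\boldsymbol\psi'$ for a unit vector $\boldsymbol\psi'$. Applying $\mathbf P$ gives $\|\mathbf P\boldsymbol\psi\|\le0.35$, and so $\langle\boldsymbol\psi,\mathbf p\rangle\ge0.93$. Every $\mathbf x\in\bigcup_j\mathcal X_j$ then satisfies
$$1<1.49\cdot0.93-0.51\cdot0.35\le\langle\boldsymbol\psi,\mathbf x\rangle\le\|\mathbf x\|<\sqrt3.$$
The formula holds exactly with $\kappa_k=\langle\mathbf q_k,\boldsymbol\psi\rangle\langle\boldsymbol\psi,\mathbf x\rangle\in[1,3]$. ∎

### C.2 Attention and features during fine-tuning

For $\mathbf x=\theta\mathbf s_j+(2-\theta)\mathbf p\in\mathcal X_j$, the logits at the start of FT are
$$f_c(\mathbf x)=\tfrac\theta2f_c(2\mathbf s_j)+o(1).\tag{8}$$
Below, $y_{ij}$ and $z_j$ denote their values at the end of PT.

**Lemma 5.** *Throughout either FT algorithm, for all $j$ and all $\mathbf x\in\mathcal X_j$:*

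1. *The attention weights on $[\mathbf s_j\ \mathbf p]$ are $\frac12+o(1)$.*
2. *$f_{\mathbf a_j}(\mathbf x)\ge\frac\theta2z_j-o(1)\ge0.12\Gamma$. If $j\notin\mathcal J$, then $f_{\mathbf a_j}(\mathbf x)=\frac\theta2z_j+o(1)$.*
3. *Every class other than the answer and the relations of fact $j$ has logit at most $\Gamma/10+o(1)$ and probability at most $d^{-30}$ at $\mathbf x$.*

*In particular, Proposition 4 applies at every step.*

*Proof.* The claims hold initially by (8) and Appendix B. Suppose they hold at all earlier steps, so that Proposition 4 applies to those steps.

A neuron of class $\mathbf a_j$ receives a positive term only from example $j$, and these terms total at most $3\gamma_fT_f\le\Gamma/10$. By item 3, its negative terms total $o(1)$. Neurons of all classes that are not FT answers receive only nonpositive terms. The error terms total $o(1)$. This proves items 2 and 3. With (7), it also bounds every preactivation on every segment from above by $O(K\Gamma)$.

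For item 1, the $\mathbf Z$-gradient is a vector times $\mathbf p^\top$. It has rank at most one, so (2) holds for both algorithms.

Take a neuron that is active on $\mathbf q_k$. Its preactivation is affine in $\theta$ along $\mathcal X_k$. It is nonnegative at some $\theta=\frac12+o(1)$ and at most $O(K\Gamma)$ at both endpoints. So its slope $v[\mathbf s_k]-v[\mathbf p]$ has absolute value $O(K\Gamma)$. Hence $|g[\mathbf s_k]-g[\mathbf p]|=O(K\Gamma)$. By (2) and $MK\le n$, each score moves in total by
$$O(m\gamma_fT_fMK\Gamma/d)=O(mn\Gamma^2/d)=o(1).\qquad∎$$

Only the relations of fact $j$ can therefore prevent its extraction. Let $\mathbf x$ be the MLP input of question $j$ at any time after the first FT step. At this fixed $\mathbf x$, relation $i\in\mathcal B_j$ led the answer at the start of FT by
$$(\tfrac14+o(1))(y_{ij}-z_j)+o(1).\tag{9}$$

We next bound how far that relation falls. On FT example $k$, the $K$ relation logits are initially within $0.07$ of one another and exceed the answer logit by at least $0.48$, by Proposition 3 and (8). Thus, in the first step,
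$$\frac1{2K}\le\pi_{\mathbf r_i}(\mathbf q_k)\le\frac2K\qquad(k\in\mathcal J_i).\tag{10}$$

Put $A_l=|\{k\in\mathcal J_i:l\in\mathcal S_{ik}\}|$. By (7), neuron $(\mathbf r_i,l)$ is initially active on these $A_l$ examples. If $l\in\mathcal S_{ij}$, its initial preactivation at $\mathbf x$ is at least $(1-o(1))\Gamma$. All terms $u_k(\mathbf r_i,l)$ are nonpositive at every step. Hence $f_{\mathbf r_i}(\mathbf x)$ has fallen by at least
$$\frac1m\sum_{l\in\mathcal S_{ij}}\min\Big\{(1-o(1))\Gamma,\ \frac{\gamma_fA_l}{2K}\Big\}-o(1).\tag{11}$$

### C.3 Proof of Statement 2 of Theorem 1

Let $j\notin\mathcal J$ and $i\in\mathcal B_j$, and suppose $n_i\ge8Kh\ge240$. For $l$ uniform in $\mathcal S_{ij}$, expanding the square and using Lemma 2(3) gives
$$\mathbb E\big(A_l/n_i-\tfrac12\big)^2=\frac1{4n_i}+o(1).$$
By Chebyshev's inequality, $A_l\ge n_i/4$ for at least $95\%$ of $\mathcal S_{ij}$. For those neurons, $\gamma_fA_l/(2K)\ge\Gamma$. So the fall (11) is at least $0.47\Gamma$, while the lead (9) is at most $(\frac38+o(1))\Gamma$. If $\nu_j\ge8Kh$, this holds for every relation of $j$, and $j$ is extracted.

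Now suppose $n_i=0$ for some $i\in\mathcal B_j$. By Lemma 5(3), $\mathbf r_i$ has probability at most $d^{-30}$ on every FT example at every step. Its logit at $\mathbf x$ changes by $o(1)$, as does that of $\mathbf a_j$. The lead (9) is at least $\frac12-o(1)$, so $j$ is not extracted. ∎

### C.4 Proof of Statement 3 of Theorem 1

Let $j$ be any frequent fact with $\nu_j\ge1$. This includes every $j\in\mathcal J$. For $i\in\mathcal B_j$, choose $k\in\mathcal J_i$. Then $A_l\ge1$ on $\mathcal S_{ij}\cap\mathcal S_{ik}$, a set of size at least $(\frac14-o(1))m$. So the fall (11) is at least
$$(\tfrac18-o(1))\gamma_f/K\ge12L.$$
Since $K\ge5$, the lead (9) is at most $(1+o(1))L$. After the first step, $\mathbf a_j$ therefore always leads every other class by at least $10L$. Together with the case $\nu_j=0$, this proves the characterization.

Applied to $j\in\mathcal J$, the same margin shows that all FT residuals are at most $d^{-9}$ after the first step. By Proposition 4, the later steps change each preactivation on the segments by $o(1)$ in total.

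Let $j$ be rare, with template $i$ and $n_i\le Kh/20$. By (10) and Lemma 5(3), the first step lowers $f_{\mathbf r_i}(\mathbf x)$ by at most
$$3\gamma_f\cdot2n_i/K+o(1)\le0.3\Gamma+o(1).$$
The lead (9) is $(\frac38+o(1))\Gamma$, and the answer logit changes by $o(1)$. So $j$ is not extracted. ∎

### C.5 Proof of Corollary 1

Condition on $\mathcal J$ and on $\mathcal B_j$ for a held-out fact $j$. Each $n_i$ is then binomial with mean $\bar n=MK/R$.

1. If $M\ge48hR$, then $8Kh\le\bar n/6$. Chernoff's bound gives $\mathbb P(n_i\le\bar n/6)\le e^{-\bar n}(6e)^{\bar n/6}\le e^{-\bar n/2}$. Take a union bound over $\mathcal B_j$.

2. A fixed set of $t$ templates is entirely uncovered with probability $[\binom{R-t}K/\binom RK]^M$. This equals $\mu$ for $t=1$, which gives the bound for rare facts, and is at most $\mu^2$ for $t=2$. For a frequent fact, the number $Y$ of uncovered templates has $\mathbb EY=K\mu$ and $\mathbb EY^2\le K\mu+(K\mu)^2$. Cauchy–Schwarz gives $\mathbb P(Y>0)\ge K\mu/(1+K\mu)$.

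3. By Statement 3, $\mathcal L_e^{\rm freq}=\mathbb P(Y>0)$. Inclusion–exclusion gives the formula, and the union bound gives $K\mu$. For rare facts, Markov's inequality gives $\mathbb P(n_i>Kh/20)\le20M/(hR)$. ∎

## D Proof of Proposition 1

Apply Lemmas 2 and 3 with $C=\sqrt{\log N}$, $\delta=1/N$ and $\Gamma_1=\Theta(\sqrt d)$. Here $o(1)$ refers to $N\to\infty$.

**Attention.** After Stage I, unit coordinates are at most $1+2nN^{1.1}\le N^3$ in absolute value. By induction using (1) and (2), the coordinates and scores of $\mathbf o$ move by $e^{-\Omega(\sqrt d)}$ in total, and unit scores move by $O(mnN^{4.1}/d)$. So $\alpha_{\mathbf o}\le e^{-\Omega(\sqrt d)}$ on the longer inputs, and unit scores stay $O(N/\sqrt d)$.

**Gates.** Fix a fact $j$ with template $i$, and consider class $\mathbf a_j$ on its own length-three sample. Neurons with $v^{(0)}[\mathbf o]>\tau\|\mathbf o\|$ gained $\Omega(\gamma_1)$ along both $\mathbf s_j$ and $\mathbf r_i$ in Stage I, and $\gamma_1\gg\sqrt{L/d}$. Neurons with $v^{(0)}[\mathbf o]<-\tau\|\mathbf o\|$ did not move.

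By independence and Hoeffding's inequality as in Lemma 2, the following holds for all $j$ with probability $1-o(1)$. A fraction $\frac34-o(1)$ of the neurons are *on*: their time-$2$ weights have preactivation at least $\tau$ on this sample's input at any later time. A fraction $\frac14-o(1)$ are *off*: that preactivation is at most $-\tau$.

An off neuron receives only nonpositive updates, by induction, and stays inactive on this sample. By the same Stage I gain, at least a fraction $\frac12-o(1)$ of class $\mathbf r_i$ is on for $[\mathbf o\ \mathbf s_j]$.

**Logits stay small.** Let $P_j$ and $P_j'$ be the sums, from time $2$ on, of $\gamma$ times the residual on the length-three and length-two samples of fact $j$. We claim that throughout PT, for all $j$,
$$P_j\le0.56\log d+2,\qquad y_{ij}\le1.05\log d+5.\tag{12}$$
Suppose this has held so far. By (1):

- $z_j\le(\frac34+o(1))P_j+o(1)\le0.43\log d$.
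- On another fact's sample, $\mathbf a_j$ has logit at most $(\frac{27}{16}+o(1))P_j+o(1)\le0.95\log d$.
- On the length-three sample of fact $j$, $\mathbf r_i$ has logit at most $0.27\log d$.
- All other wrong logits on the longer inputs are $o(1)$.

So each wrong class has probability at most $d^{-0.05}=N^{-4}$. A unit coordinate loses $O(\gamma N^{-3})$ per step, and $o(1)$ in total.

The on neurons stay active. While $P_j\le1$, the residual exceeds $\frac12$ and both relevant coordinates increase. Afterwards their preactivation is at least $(\frac52-o(1))P_j-o(1)>0$. The same argument applies to the relation neurons with $P'_j$. Hence the correct answer logit is at least $(\frac{15}8-o(1))P_j-o(1)$, and $y_{ij}\ge(2-o(1))P_j'-o(1)$.

A sample whose correct logit exceeds $1.04\log d$ has residual at most
$$\big(2d+(N+1)d^{0.95}\big)d^{-1.04}\le3N^{-3.2}.$$
This applies to the length-three sample once $P_j\ge0.56\log d$, and to the length-two sample while $y_{ij}\ge1.05\log d$. A single step raises $P_j$ by at most $1$ and $y_{ij}$ by at most $4$. Above these two thresholds, the total growth is $o(1)$. This proves (12).

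While $y_{ij}\le0.9\log d$, its residual exceeds $\frac12$. Since $\sum\gamma\ge N^{0.9}$, the lower bound in terms of $P'_j$ forces $y_{ij}$ to pass $0.9\log d$. It loses only $o(1)$ afterwards.

**Fine-tuning.** At the start of FT, on every segment $\mathcal X_j$, the relation logit is at least $0.21\log d$, the answer logit is at most $0.11\log d$, and every logit is at most $0.27\log d$.

Rows of $\mathbf G$ have norm at most $2M$, and replacing $\mathbf G$ by $\mathbf G\boldsymbol\psi\boldsymbol\psi^\top$ does not increase row norms. Unit coordinates therefore stay $O(N^3)$. By (2), attention on questions stays $\frac12+o(1)$.

Consider a class that is not an FT answer. As long as its neurons have moved by at most $1$ in norm, its probability on every FT example is at most $d^{-0.7}$. Its rows of $\mathbf G$ then have norm at most $2Md^{-0.7}$. Since $\gamma_fT_f\le1$, these neurons move by $o(1)$ in total.

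This covers every relation and every held-out answer. On each held-out question, the relation therefore still beats the answer. ∎
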